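# What Incremental Condition Estimation Computes on Gaussian Matrices with a Singular Value Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block rank-revealing QR algorithm of Bischof and Hansen obtains its rank estimate from incremental condition estimation (ICE), and its nullvectors from ICE followed by one backsolve. We determine the asymptotic behavior of these procedures on Gaussian $m\times n$ matrices with a cluster of $p$ small singular values. We assume exact arithmetic and no pivoting. The ratio $n/m$ tends to $\beta\in(0,1)$, $p$ is fixed, and the gap tends to infinity. Let $(1+\ell)e^{-\ell}=1-\beta$ and $\theta=\ell/(\ell+2)$. We prove that ICE does not notice gaps much smaller than $n^{\theta/2}$. For larger gaps it overestimates the smallest singular value by a factor of order $n^{\theta/2}$, and we find the limiting distribution. One backsolve removes this error for large gaps, but leaves a polynomial error in an intermediate range. For gaps much larger than $\sqrt n$, the Gram matrix of the computed nullvectors converges to a correlation matrix of Brownian motion. Finally, for a square standard Gaussian matrix, the ICE estimate times $\sqrt{\log n}$ converges to the modulus of a standard normal variable.

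**Key words.** incremental condition estimation, rank-revealing QR factorization, numerical rank, random matrices.

**AMS subject classification.** 65F35, 65F25, 60B20.

## 1 Introduction

Incremental condition estimation [3] follows the smallest singular value of a triangular factor while the factor is being computed. Let $A=QR$, and let $R_k$ be the leading $k\times k$ block of $R$. Starting from $x_1=1$, ICE sets
$$x_k=\begin{pmatrix}s\,x_{k-1}\\ c\end{pmatrix},\qquad \delta_k=\|R_k^Tx_k\|,$$
where $s^2+c^2=1$ and the pair $(s,c)$ minimizes $\delta_k$. Norms without a subscript are 2-norms.

Bischof and Hansen [4] use ICE in three ways. The number of $\delta_k$ above a threshold is their rank estimate. One backsolve gives an approximate nullvector and a better estimate,
$$y_k=R_k^{-1}x_k/\|R_k^{-1}x_k\|,\qquad \hat\delta_k=\|R_ky_k\|.$$
The vectors $y_k$ that belong to small $\delta_k$ are then collected in a matrix $Y$, from which a block of columns is selected. The justification is experimental. The $\delta_k$ are treated as exact, and the $\hat\delta_k$ are reported, following [6], to have one correct digit.

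We ask what these objects are for a large random matrix with a well-defined numerical rank. How wide must the gap be for ICE to see it? When is one backsolve enough? How independent are the columns of $Y$?

Earlier work does not answer these questions. Variants of ICE are developed in [5, 6, 10], and Duintjer Tebbens and Tůma [11] compare the main ones through deterministic relations and experiments. Demmel, Diament and Malajovich [8] give complexity-theoretic evidence that fast estimators must fail on some inputs, which says nothing about typical inputs. The probabilistic bounds of Dixon [9] and of Kuczyński and Woźniakowski [13] require a starting vector that is independent of the matrix, whereas ICE builds its vector from the matrix. We know of no previous average-case analysis of ICE.

Our test matrices come from the spiked covariance model (see, e.g., [1]). Fix $\beta\in(0,1)$ and $p\ge1$, and let $m=\lceil n/\beta\rceil$. Let $Z\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{n\times p}$ be independent, with independent $N(0,1/m)$ and $N(0,1/n)$ entries, respectively. Put
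$$A=Z\,(I+\lambda VV^T)^{-1/2}. \tag{1}$$
The law of $A$ is invariant under orthogonal transformations on both sides. If $\lambda=\lambda(n)\to\infty$, then $A$ has $n-p$ singular values of order one and $p$ of order $\lambda^{-1/2}$. The gap is thus of order $\sqrt\lambda$.

Throughout, $A$ is factored in exact arithmetic without pivoting, and limits are taken as $n\to\infty$. We write $\to$ and $o(1)$ for convergence in probability and $\Rightarrow$ for convergence in distribution. We write $a\asymp b$ if $a/b$ and $b/a$ are bounded in probability.

Define $\ell>0$ and $\theta$ by
$$(1+\ell)e^{-\ell}=1-\beta,\qquad \theta=\frac{\ell}{\ell+2}.$$
We shall prove that, for every sequence $\lambda\to\infty$,
$$\frac{\delta_n^2}{\sigma_n^2}\asymp\min\{\lambda,\;n^\theta\},\qquad \frac{\hat\delta_n^2}{\sigma_n^2}\asymp\min\{\lambda,\;1+n\lambda^{-1/\theta}\}, \tag{2}$$
where $\sigma_n$ is the smallest singular value of $A$. Hence both estimates can be wrong by a power of $n$ on typical matrices. The powers are small (Table 1), so this is compatible with good experimental results at moderate orders.

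*Table 1: Order of the overestimate at the least favorable gap*

| $\beta$ | 0.1 | 0.5 | 0.9 | $\beta\to1$ |
|---|---|---|---|---|
| $\delta_n/\sigma_n$ | $n^{0.105}$ | $n^{0.228}$ | $n^{0.330}$ | $n^{1/2}$ |
| $\hat\delta_n/\sigma_n$ | $n^{0.087}$ | $n^{0.157}$ | $n^{0.199}$ | $n^{1/4}$ |

The proof follows a few summary statistics, which leave an unstable state through noise and then obey a differential equation. This pattern is familiar from the analysis of stochastic gradient methods [2]. For ICE the differential equation can be solved in closed form.

Section 2 reduces ICE to a Markov chain of fixed dimension. Section 3 derives the threshold and the limit laws for $\delta_n$. Section 4 treats the backsolve, Section 5 the matrix $Y$, and Section 6 square Gaussian matrices. Section 7 contains our conclusions.

## 2 Reducing ICE to a Markov Chain

In this section we collect the identities and the facts about (1) that we need. Let the last column of $R_k$ be $(r_k^T,\gamma_k)^T$, and put
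$$\alpha_k=x_{k-1}^Tr_k,\qquad u_k=\delta_k^2,\qquad q_k=1/u_k,\qquad d_k=R_k^Tx_k/\delta_k .$$
Thus $d_k$ is a unit vector, and $u_k$ is the smaller eigenvalue of
$$\begin{pmatrix}u_{k-1}+\alpha_k^2&\alpha_k\gamma_k\\ \alpha_k\gamma_k&\gamma_k^2\end{pmatrix}. \tag{3}$$
Almost surely $\alpha_k\gamma_k\ne0$. Then $u_k<\min(u_{k-1},\gamma_k^2)$, we may take $s>0$, and
$$(u_{k-1}-u_k)(\gamma_k^2-u_k)=\alpha_k^2u_k. \tag{4}$$
Define
$$a_k=\frac{\alpha_k}{\delta_{k-1}},\qquad h_k=\frac{u_k}{\gamma_k^2-u_k},\qquad \Delta_k=1-\frac{u_k}{u_{k-1}},\qquad \zeta_k=-h_ka_k .$$
The eigenvector of (3) satisfies $c/s=-\alpha_k\gamma_k/(\gamma_k^2-u_k)$. Together with (4), this gives
$$d_k=\frac1{\sqrt{1+\zeta_k^2}}\begin{pmatrix}d_{k-1}\\ \zeta_k\end{pmatrix},\qquad \Delta_k=h_ka_k^2,\qquad \zeta_k^2=h_k\Delta_k. \tag{5}$$
By (4), $\min(u_{k-1},\gamma_k^2)-u_k\le|\alpha_k|\delta_k$. Since $u_{k-1}\le\gamma_{k-1}^2$, it follows that
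$$\Delta_k\le|a_k|+(1-\gamma_k^2/\gamma_{k-1}^2)_+ . \tag{6}$$
Equation (4) can also be written $(\gamma_k^2-u_k)(q_k-q_{k-1})=a_k^2$. Hence, for any numbers $b_k$, the quantity $\Psi_k=b_kq_k-\log q_k$ satisfies
$$\Psi_k-\Psi_{k-1}=a_k^2-(b_{k-1}-b_k)q_{k-1}+(b_k-\gamma_k^2)(q_k-q_{k-1})+\Delta_k+\log(1-\Delta_k). \tag{7}$$

Now consider the model (1). Let $v_k^T$ be row $k$ of $V$, let $V_k$ consist of the first $k$ rows, and put
$$S_k=\sum_{i>k}v_iv_i^T,\qquad \Lambda_k=\lambda(I+\lambda S_k)^{-1},\qquad \rho_k=V_k^Td_k,$$
$$\omega_k=v_k^T\Lambda_{k-1}\rho_{k-1},\qquad \eta_k^2=1-v_k^T\Lambda_{k-1}v_k .$$
The Sherman–Morrison formula gives $\eta_k^{-2}=1+v_k^T\Lambda_kv_k$ and $\Lambda_{k-1}v_k=\eta_k^2\Lambda_kv_k$.

**Lemma 1** *There are variables $g_k\sim N(0,1)$ and $\Gamma_k\sim\chi^2_{m-k+1}/m$, independent of each other and of $V$, such that*
$$a_k=-\omega_k+\eta_kg_k\sqrt{q_{k-1}/m},\qquad \gamma_k^2=\eta_k^2\Gamma_k,\qquad \rho_k=\frac{\rho_{k-1}+\zeta_kv_k}{\sqrt{1+\zeta_k^2}} . \tag{8}$$

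**Proof.** Let $A_k=Q_kR_k$ consist of the first $k$ columns of $A$. Given $V$, the rows of $\sqrt m\,A_k$ are independent Gaussian vectors with covariance $I-V_k\Lambda_0V_k^T$. By the Woodbury formula, the inverse of this matrix is $I+V_k\Lambda_kV_k^T$. Its last row shows that column $k$ of $A$ equals
$$-A_{k-1}V_{k-1}\Lambda_{k-1}v_k+\eta_k\,\mathbf g/\sqrt m,$$
where $\mathbf g$ is a standard normal vector independent of $V$ and $A_{k-1}$. Take the component along the unit vector $Q_{k-1}x_{k-1}$, and the component orthogonal to the range of $Q_{k-1}$. This gives the first two formulas and the independence. The third formula follows from (5). □

Let $\mathcal N$ be the span of the last $p$ right singular vectors of $A$, and let $P$ be the orthogonal projector onto it. The next lemma shows that $\rho_n$ measures the component of $d_n$ in $\mathcal N$, even when this component is very small.

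**Lemma 2** *Let $\lambda\to\infty$. Then $\sigma_1\asymp\sigma_{n-p}\asymp1$, and $\lambda\sigma_i^2\to1-\beta$ for $i>n-p$. For every unit vector $d$ that is a function of $A$,*
$$\|Pd\|=(1+o(1))\|V^Td\|+O_P\big((\lambda n)^{-1/2}\big).$$

**Proof.** We use two standard facts [7, 14]. The singular values of $Z$ lie within $o(1)$ of $[1-\sqrt\beta,1+\sqrt\beta]$. Moreover, if $U\in\mathbb R^{n\times p}$ has orthonormal columns and is independent of $Z$, then $m(U^T(Z^TZ)^{-1}U)^{-1}$ is a Wishart matrix with $m-n+p$ degrees of freedom, so
$$U^T(Z^TZ)^{-1}U\to(1-\beta)^{-1}I. \tag{9}$$
We have $\|A\|\le\|Z\|$, and $A$ agrees with $Z$ on the orthogonal complement of the range of $V$. This proves the first claim.

Take $U=V(V^TV)^{-1/2}=V+o(1)$. Then (9) gives $\lambda^{-1}(A^TA)^{-1}=(1-\beta)^{-1}UU^T+o(1)$. This proves the second claim and shows that $P=UU^T+o(1)$. In particular, $\|V^TPd\|=(1+o(1))\|Pd\|$.

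It remains to bound $V^T(I-P)d=\sum_{i\le n-p}(f_i^Td)\psi_i$, where the $f_i$ are the right singular vectors and $\psi_i=V^Tf_i$. Given $A$, the density of $(\psi_1,\dots,\psi_n)$ is proportional to
$$\det\Big(I+\lambda\sum_i\psi_i\psi_i^T\Big)^{m/2}\exp\Big(-\tfrac12\sum_i(n+m\lambda\sigma_i^2)\|\psi_i\|^2\Big).$$
Let $\mathcal E_i$ be the event that $\sigma_i^2\ge c_0:=(1-\sqrt\beta)^2/2$ and $\sum_{j\ne i}\psi_j\psi_j^T\succeq I/2$. With probability tending to one it holds for all $i\le n-p$.

On $\mathcal E_i$, the density of $\psi_i$ given $A$ and the other $\psi_j$ has the form $e^{-F}$, with $\psi\cdot\nabla F(\psi)\ge m(\lambda c_0-2)\|\psi\|^2$. Integration by parts gives $\mathbb E[\psi\cdot\nabla F]=p$. Therefore $\mathbb E[\|\psi_i\|^2\mathbf 1_{\mathcal E_i}\mid A]=O(1/(\lambda n))$. The density and the events are invariant under each sign change $\psi_i\mapsto-\psi_i$, so the vectors $\psi_i\mathbf 1_{\mathcal E_i}$ are conditionally centered and uncorrelated. Since $\sum_i(f_i^Td)^2=1$, the bound follows. □

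## 3 The Gap That ICE Needs

In this section we prove the main result. For $0\le t\le1$, define $L(t)\ge0$ by $(1+L)e^{-L}=1-\beta t$. Then $L(1)=\ell$ and $Le^{-L}\,dL=\beta\,dt$. Put
$$G(t)=(1-t)^{1/\ell}\exp\int_t^1\Big(\frac1{L(x)}-\frac1\ell\Big)\frac{dx}{1-x},\qquad K=\Big(\frac{1+\ell}{\ell(\ell+2)}\Big)^2\int_0^1G(t)^2\,dL(t).$$
The function $G$ is bounded, because $L(t)\sim\sqrt{2\beta t}$ near zero. Finally, let
$$\Phi(w)=w^{-1/\theta}\,\frac{1-w}{1-w/(1+\ell)^2},$$
which decreases from $\infty$ to $0$ on $(0,1]$.

**Theorem 3** *Let $A$ be given by (1), with $\lambda\to\infty$.*

*(a) If $\lambda/n^\theta\to0$, then $\max_k|\delta_k^2-e^{-L(k/n)}|\to0$. The same holds for $\lambda=0$.*

*(b) If $\lambda/n^\theta\to\lambda_*\in(0,\infty)$, then $e^\ell\delta_n^2\Rightarrow\Phi^{-1}(K\lambda_*^{1/\theta}\chi_p^2)$.*

*(c) If $\lambda/n^\theta\to\infty$, then*
$$n^{-\theta}\,\frac{\delta_n^2}{\sigma_n^2}\Rightarrow\frac{(K\chi_p^2)^{-\theta}}{1+\ell}.$$

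*For every sequence $\lambda\to\infty$, the first relation in (2) holds, and*
$$\|\rho_n\|^2\asymp\min\{\lambda^{2/\ell}/n,\;n^{-\theta}\}. \tag{10}$$

**Proof.** By passing to subsequences, it suffices to treat the three listed cases. Put
$$t_k=k/n,\qquad \mu_k=(\lambda^{-1}+1-t_k)^{-1},\qquad E_k=\mu_k\|\rho_k\|^2,\qquad \Omega_k=\sum_{i\le k}\omega_i^2 .$$
Note that $\mu_k/\mu_{k-1}=1+\mu_k/n$ and $1/\theta=1+2/\ell$. Fix $M\ge1$. Let $k_1$ and $k_2$ be the largest indices $k\le n$ with $\mu_k\le n^{\theta/2}$ and $\mu_k\le Mn^\theta$, respectively. Then $\sum_{k\le k_2}\mu_k/n=O(\log n)$.

In Steps 1–4 we consider only $k\le k_2$. We also stop at the first index with $q_k+E_k>\log n$. All estimates hold up to and including the stopping index, and they will show that stopping does not occur.

Call a quantity *negligible* if it is $O(n^{-b})$ for some $b>0$, uniformly in $k$, with probability tending to one. We write $\doteq$ for equality up to a negligible error, and $\tilde O$ for bounds up to powers of $\log n$.

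By standard tail bounds we may assume that, for all $k$,
$$|g_k|,\ \ \sqrt n\,\|v_k\|,\ \ \sqrt n\,|\Gamma_k-(1-\beta t_k)|\ \le\ \log n,\qquad \|nS_k-(n-k)I\|\le\sqrt{n-k}\,\log^2n .$$
It follows that $\Lambda_k/\mu_k\doteq I$, $\eta_k\doteq1$, $\gamma_k^2\doteq1-\beta t_k$ and $\omega_k^2=\tilde O(\mu_k/n)$. Hence $a_k$ is negligible, and by (6) so is $\Delta_k$. Also $\sum\Delta_k\le\log(q_k/q_1)=\tilde O(1)$.

By stopping and Doob's inequality, a martingale is negligible whenever the sum of its conditional variances is. We use this in two forms.

*Noise rule.* It applies to $\sum c_kg_k$ when $c_k$ depends only on $V$, the $\Gamma_i$, and the $g_i$ with $i<k$.

*Averaging rule.* Let $\mathcal F_k$ be generated by $S_0$ and by $(v_i,g_i,\Gamma_i)$ for $i\le k$. If the $C_k$ are $\mathcal F_{k-1}$-measurable linear maps of norm $\tilde O(1)$, then $\sum\mu_kC_k(v_kv_k^T-I/n)$ is negligible.

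To prove the second rule, put $j=n-k+1$. Given $\mathcal F_{k-1}$, the matrix formed by the last $j$ rows of $V$ is invariant under rotations from the left. So $v_kv_k^T$ has conditional mean $S_{k-1}/j$ and conditional second moment $\tilde O(n^{-2})$. The conditional variances sum to $\tilde O(n^{\theta-1})$. The bias is at most
$$\tilde O\Big(\sum_jj^{-1/2}\min\{n^{\theta-1},1/j\}\Big)=\tilde O(n^{(\theta-1)/2}).$$

**Step 1: an approximate conservation law.** Sum (7) with $b_k=1-k/m$. The terms $(b_k-\gamma_k^2)(q_k-q_{k-1})$ have a negligible sum, because $q_k$ is increasing and $\tilde O(1)$. So do the terms $\Delta_k+\log(1-\Delta_k)=O(\Delta_k^2)$. By (8) and the martingale bound, $\sum(a_i^2-q_{i-1}/m)\doteq\Omega_k$. Since $\Psi_1\doteq1$, we obtain $\Psi_k\doteq1+\Omega_k$.

With $z_k=(1-\beta t_k)q_k-1$ and $f(z)=z-\log(1+z)$, this reads
$$f(z_k)\doteq f(L(t_k))+\Omega_k. \tag{11}$$
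Since $u_k\le\gamma_k^2$, the negative part of $z_k$ is negligible. Hence $z_k\ge L(t_k)$ up to a negligible error, and $h_k\doteq1/z_k$ when $t_k$ is bounded away from zero. As long as $\Omega_k$ is negligible,
$$z_k\doteq L(t_k),\qquad q_k\doteq e^{L(t_k)}. \tag{12}$$
For $\lambda=0$ we have $\Omega_k=E_k=0$, which proves that case of (a).

The factor $h_k$ depends on $g_k$. When we apply the noise rule, we first replace it by $\tilde h_k=u_{k-1}/(\gamma_k^2-u_{k-1})$. For $t_k$ bounded away from zero, $h_k-\tilde h_k=\tilde O(\Delta_k)$, so
$$\sum|h_k-\tilde h_k|=\tilde O(1). \tag{13}$$

**Step 2: the first columns.** Fix $\varepsilon\in(0,1/2)$ and let $k_0=\lfloor\varepsilon n\rfloor$. Let $\mathbb P_\lambda$ be the joint law of $V$ and $(\alpha_k,\gamma_k)_{k\le k_0}$. Lemma 1, the chain rule for relative entropy, and the formula for the relative entropy of two normal laws give
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\lambda)\le m\sum_{k\le k_0}\mathbb E_0\big[u_{k-1}(v_k^T\Lambda_k\rho_{k-1})^2+(v_k^T\Lambda_kv_k)^2\big].$$
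Here $\Lambda_k$ is formed with the given $\lambda$, and the first term is absent for $k=1$.

Under $\mathbb P_0$, ICE is independent of $V$. Thus $u_{k-1}$, $\rho_{k-1}$, $v_k$ and $\Lambda_k$ are independent, with $\rho_{k-1}\sim N(0,I/n)$ and $\mathbb E_0u_{k-1}\le1$. Also $\mathbb E\|\Lambda_k\|^2\le\mathbb E\|S_k^{-1}\|^2=O(1)$. Each expectation in the sum is therefore $O(n^{-2})$, and the relative entropy is $O(\varepsilon)$.

By Pinsker's inequality, we change the law of the entire chain by $O(\sqrt\varepsilon)$ in total variation if we set $\omega_k=0$ and $\eta_k=1$ for $k\le k_0$. We use this modified chain in Step 3 only. Step 1 applies to it as well. Moreover, $\sqrt n\rho_{k_0}$ is now standard normal and independent of $(g_k,v_k)_{k>k_0}$.

**Step 3: amplification of the noise.** For $k_0\le k\le k_1$, put
$$\pi_k=\frac{\mu_k}{nL(t_k)},\qquad \Pi_k=\prod_{k_0<i\le k}(1+\pi_i),\qquad D_k=\prod_{k_0<i\le k}(1+\zeta_i^2),\qquad B_k=\frac{\sqrt{nD_k}}{\Pi_k}\,\rho_k .$$
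The numbers $(1/L(t_k)-1/\ell)\mu_k$ are bounded, and $\mu_k\to1/(1-t)$ when $t_k\to t<1$. By bounded convergence,
$$\Pi_k=O(\mu_k^{1/\ell}),\qquad \Pi_{k_1}\mu_{k_1}^{-1/\ell}\to G(\varepsilon),\qquad \Pi_{\lfloor tn\rfloor}\to G(\varepsilon)/G(t).$$

Stop also if $\|B_k\|>\log n$. Before that happens, $E_k=\tilde O(\mu_k^{1/\theta}/n)=\tilde O(n^{-1/2})$. So $\Omega_k=\tilde O(n^{-1/2})$ and (12) holds. In particular, $h_k\doteq1/\log q_k$. By (5), $\sum\zeta_i^2$ is then a Riemann sum for $\int d\log q/\log q$, and
$$D_k\doteq L(t_k)/L(\varepsilon).$$

From (8),
$$B_k-B_{k-1}=\frac{h_kv_kv_k^T\Lambda_{k-1}-\pi_kI}{1+\pi_k}\,B_{k-1}-\frac{h_k\eta_k\sqrt{D_{k-1}q_{k-1}}}{\Pi_k\sqrt m}\;g_k\sqrt n\,v_k .$$
The first terms have a negligible sum, by $h_k\Lambda_{k-1}/\mu_k\doteq I/L(t_k)$ and the averaging rule. In the second terms we replace $h_k$ by $\tilde h_k$, at a total cost of $\tilde O(n^{-1/2})$ by (13). The noise rule then allows us to replace the coefficients by their deterministic approximations:
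$$B_k\doteq\sqrt n\,\rho_{k_0}-\sum_{k_0<i\le k}\Big(\frac{e^{L(t_i)}}{m\,L(t_i)L(\varepsilon)}\Big)^{1/2}\frac{g_i\sqrt n\,v_i}{\Pi_i}.$$
The summands are independent and centered, and their total variance is bounded. So, with probability tending to one, no stopping occurs up to $k_1$. By Lyapunov's central limit theorem, $B_{k_1}$ is asymptotically normal with covariance
$$\Big(1+\frac1{L(\varepsilon)G(\varepsilon)^2}\int_\varepsilon^1G^2\,dL\Big)I .$$
Consequently,
$$n\|\rho_{k_1}\|^2\mu_{k_1}^{-2/\ell}\Rightarrow\frac1\ell\Big(L(\varepsilon)G(\varepsilon)^2+\int_\varepsilon^1G^2\,dL\Big)\chi_p^2 .$$

Now let $\varepsilon\to0$. By Step 2, the original chain also reaches $k_1$ without stopping and with $\Omega_{k_1}\le n^{-1/3}$, with probability tending to one. Furthermore, with $\ell_1=\ell/(1+\ell)$,
$$\xi_n:=\frac{\ell}{(\ell+\ell_1)^2}\;n\|\rho_{k_1}\|^2\mu_{k_1}^{-2/\ell}\Rightarrow K\chi_p^2 . \tag{14}$$

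**Step 4: the transition.** Suppose $k_1<n$, and let $k_1\le k\le k_2$. Now $1-t_k\le1/\mu_k$ is negligible, so we may redefine $z_k=(1-\beta)q_k-1$. Stop also if $n\|\rho_k\|^2<1$. By (8),
$$\log\frac{\|\rho_k\|^2}{\|\rho_{k-1}\|^2}=\frac{2\zeta_k\,v_k^T\rho_{k-1}}{\|\rho_{k-1}\|^2}-\zeta_k^2+\tilde O\Big(\frac{\mu_k^2}{n^2}+\frac1n\Big).$$
The remainders have a negligible sum.

In the first term, substitute $\zeta_k=h_k\omega_k-h_k\eta_kg_k\sqrt{q_{k-1}/m}$. By the averaging rule, the part containing $\omega_k$ sums to $\sum2\mu_k/(nz_{k-1})$, up to a negligible error. The other part is negligible by (13) and the noise rule, since its conditional variances sum to $\tilde O(1-t_{k_1})$.

By (5), $\sum\zeta_k^2$ is a Riemann sum for $\int dz/(z(1+z))$. The averaging rule also gives $\Omega_k\doteq\sum E_{i-1}\mu_i/n$. Put $X_k=E_kz_k/(1+z_k)$, and use $\phi=\log\mu_k$ as time. With piecewise constant integrands, the preceding estimates and (11) become
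$$\log X\doteq\log X_{k_1}+\int\Big(1+\frac2z\Big)d\phi,\qquad f(z)\doteq f(\ell)+\int X\,\frac{1+z}{z}\,d\phi .$$

Replace $\log X$ and $z$ by the absolutely continuous functions that the right-hand sides define, with $z\ge\ell$. The change is negligible, and the new functions satisfy
$$(\log X)'\doteq1+\frac2z,\qquad z'\doteq X\,\frac{(1+z)^2}{z^2}.$$
The time interval has length $O(\log n)$, and $X$ and $z$ are $\tilde O(1)$. Thus a function with negligible derivative changes negligibly.

This applies to $X-z^2/(1+z)$. Initially $X\doteq0$ and $z=\ell$, so
$$X\doteq\frac{z^2}{1+z}-\frac{\ell^2}{1+\ell}=\frac{(z-\ell)(z+\ell_1)}{1+z}. \tag{15}$$
It also applies to
$$\log X+(1+1/\theta)\log(1+z)-2\log(z+\ell_1)-\phi/\theta .$$
Indeed, by (15) the derivative of this expression is, up to a negligible error,
$$\frac2z-\frac2\ell+\frac{z-\ell}{z^2}\Big[\Big(2+\frac2\ell\Big)(z+\ell_1)-2(1+z)\Big].$$
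This is zero, because the bracket equals $2z/\ell$. Inserting the initial value from (14), we find
$$\frac{X_k(1+z_k)}{(z_k+\ell_1)^2}\Big(\frac{1+z_k}{1+\ell}\Big)^{1/\theta}=(1+o(1))\,\frac{\xi_n\mu_k^{1/\theta}}n . \tag{16}$$
Since $1+z_k=(1+\ell)/(e^\ell u_k)$, equation (15) turns this into
$$\Phi(e^\ell u_k)=\xi_n\mu_k^{1/\theta}/n+o(1). \tag{17}$$

The right-hand side of (17) is bounded in probability. Hence so are $q_k$ and, by (15), $E_k$. Equation (16) then gives $n\|\rho_k\|^2\asymp\mu_k^{2/\ell}\to\infty$. So, with probability tending to one, no stopping occurs up to $k_2$.

In cases (a) and (b), choose $M$ so large that $k_2=n$. Since $\mu_n=\lambda$, the assertions for these cases follow from (12), (14), (16), (17) and Lemma 2. If $k_1=n$, Step 3 alone suffices.

**Step 5: the last columns.** In case (c) we let $n\to\infty$ and then $M\to\infty$. We have $\mu_{k_2}\sim Mn^\theta$ and $n-k_2\sim n/\mu_{k_2}\to\infty$. In the iterated limit, (15) and (17) give
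$$u_{k_2}\to0,\qquad E_{k_2}\to\infty,\qquad n^\theta\|\rho_{k_2}\|^2\Rightarrow(1+\ell)(K\chi_p^2)^\theta. \tag{18}$$

We show that $\rho_k$ hardly changes after $k_2$. Let $\Theta_k=\sum_{k_2<i\le k}\zeta_i^2$. By (5), the entries of $d_k$ beyond $k_2$ have squared norm at most $\Theta_k$. Since $\|S_{k_2}\|\le2/\mu_{k_2}$,
$$\|\rho_k-\rho_{k_2}\|\le\big(\Theta_k+\sqrt{2\Theta_k/E_{k_2}}\big)\|\rho_{k_2}\|. \tag{19}$$
It suffices to prove that $\Theta_n\to0$.

First consider the steps with $\eta_k^2\ge1/2$. Here $\gamma_k^2\ge(1-\beta)/3$ and $u_k\le u_{k_2}\to0$. So $\zeta_k^2=h_k\Delta_k=O(u_{k-1}-u_k)$, and these steps contribute $O(u_{k_2})$ in total.

Next consider the steps with $\eta_k^2<1/2$. For $j=n-k+1>p$ we have $1-\eta_k^2\le v_k^TS_{k-1}^{-1}v_k$. The latter is a $\mathrm{Beta}(p/2,(j-p)/2)$ variable, with second moment $O(j^{-2})$. Except with probability $O(1/J)$, all such steps are therefore among the last $J$. Fix $J$.

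The last $J$ rows of $V$ affect $\mathcal F_{k_2}$ only through the Wishart matrix $nS_{k_2}$. As its density shows, a Wishart law whose number of degrees of freedom tends to infinity changes by $o(1)$ in total variation under a fixed translation. Hence these rows are asymptotically independent of $\mathcal F_{k_2}$, in total variation.

The vector $\Lambda_{k-1}v_k$ is a function of these rows, and its direction is uniformly distributed. When $\eta_k^2<1/2$, its length is at least $1/(2\|v_k\|)\asymp\sqrt n$. Assume inductively that $\Theta_{k-1}\to0$. By (19), $|\omega_k|$ is then at least of order $\sqrt n\|\rho_{k_2}\|$ in probability, and this tends to infinity.

A normal variable with mean $-\omega$ and any variance lies in $[-x,x]$ with probability $O(x/|\omega|)$. So $|a_k|\to\infty$ by (8), and $|\zeta_k|=\Delta_k/|a_k|\to0$. This completes the induction. Since $J$ is arbitrary, $\Theta_n\to0$.

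It follows that $n^\theta\|\rho_n\|^2$ has the limit in (18), and $\lambda\|\rho_n\|^2\to\infty$. Since $x_n=\delta_nR^{-T}d_n$, Lemma 2 gives
$$\delta_n^{-2}=d_n^T(A^TA)^{-1}d_n=(1+o(1))\,\|\rho_n\|^2/\sigma_n^2 . \tag{20}$$
This proves (c). □

Theorem 3 bears directly on the rank estimate of [4]. Place the threshold in the middle of the gap on a logarithmic scale, at $\tau=\lambda^{-1/4}$. If $1\ll\lambda\ll n^{2\theta}$, the numerical rank is $n-p$, but $\delta_n/\tau\to\infty$. With probability tending to one, ICE then reports full rank.

## 4 The Effect of One Backsolve

The backsolve has a threshold of its own, which is lower than that of ICE.

**Theorem 4** *Let $A$ be given by (1), with $\lambda\to\infty$. Then the second relation in (2) holds, and*
$$\cot^2\angle(y_n,\mathcal N)\asymp\min\{\lambda^{1+1/\theta}/n,\;\lambda^2/n^\theta\}.$$
*Thus the angle tends to $0$ if $\lambda\gg n^{\theta/(1+\theta)}$, and to $\pi/2$ if $\lambda\ll n^{\theta/(1+\theta)}$. If $\lambda\gg n^\theta$, then $\hat\delta_n/\sigma_n\to1$.*

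**Proof.** Let $H=A^TA$, so that $R^{-1}x_n=\delta_nH^{-1}d_n$. By (10), $(\lambda n)^{-1/2}\ll\|\rho_n\|\ll1$. Lemma 2 therefore gives
$$\|PH^{-1}d_n\|=(1+o(1))\|\rho_n\|/\sigma_n^2\asymp\lambda\|\rho_n\|,\qquad \|(I-P)H^{-1}d_n\|\asymp1 .$$
The formula for the angle now follows from (10). Moreover,
$$\hat\delta_n^{-2}=\delta_n^2\|H^{-1}d_n\|^2\asymp\delta_n^2\,(1+\lambda^2\|\rho_n\|^2).$$
If $\lambda=O(n^\theta)$, then $\delta_n\asymp1$, and we obtain $\hat\delta_n^2/\sigma_n^2\asymp\min\{\lambda,n\lambda^{-1/\theta}\}$. If $\lambda\gg n^\theta$, the component in $\mathcal N$ dominates, and (20) gives $\hat\delta_n/\sigma_n\to1$. General sequences are handled by passing to subsequences. □

For a wide gap, then, the backsolved estimate is asymptotically exact, although $\delta_n$ is wrong by a factor of order $n^{\theta/2}$. This supports the use of the backsolve in [4]. At $\lambda=n^{\theta/(1+\theta)}$, however, it leaves an error of order $n^{\ell/(4\ell+4)}$.

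## 5 The Nullspace Matrix of the Block Algorithm

Let $Y\in\mathbb R^{n\times p}$ have the columns $y_{n-p+1},\dots,y_n$, padded with zeros. This is the matrix formed in the first block step of [4] when the initial rank estimate is correct.

**Theorem 5** *Let $A$ be given by (1), with $\lambda/n\to\infty$. Then $\|(I-P)Y\|\to0$ and $Y^TY\Rightarrow C$, where*
$$C_{ij}=\frac{\min(T_i,T_j)}{\sqrt{T_iT_j}}$$
*and $T_1<\dots<T_p$ are the partial sums of independent $\chi_1^2$ variables. The matrix $C$ is almost surely nonsingular, and its $i$-th largest eigenvalue has mean at most $72p/i^2$.*

**Proof.** Let $k=n-p+i$. Let $P_i$ be the orthogonal projector in $\mathbb R^p$ onto the complement of $v_{k+1},\dots,v_n$; it has rank $i$. Since $\lambda/n\to\infty$, we have $\Lambda_k/\lambda=P_i+o(1)$.

By the proof of Lemma 1, $A_k=Z_kF_k^{-1}$, where $Z_k$ has independent $N(0,1/m)$ entries and is independent of $V$, and
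$$F_k=(I+V_k\Lambda_kV_k^T)^{1/2}=I+\sqrt\lambda\,V_k(P_i+o(1))V_k^T .$$
Step 5 above shows that $\rho_k=\|\rho_n\|(e+o(1))$ for a unit vector $e$ that does not depend on $i$ and is asymptotically independent of the last $p$ rows of $V$. Since $\sqrt\lambda\|\rho_n\|\to\infty$, we get $F_kd_k=\sqrt\lambda\|\rho_n\|(V_kP_ie+o(1))$. Applying (9) to $Z_k$ yields
$$(A_k^TA_k)^{-1}d_k=F_k(Z_k^TZ_k)^{-1}F_kd_k=\frac{\lambda\|\rho_n\|}{1-\beta}\,(V_kP_ie+o(1)).$$

The ranges of the $P_i$ form a uniformly distributed flag, so $(\|P_ie\|^2)_i\Rightarrow(T_i/T_p)_i$. Column $i$ of $Y$ is therefore $VP_ie/\|P_ie\|+o(1)$. For $i\le j$, the inner product of columns $i$ and $j$ is $\|P_ie\|/\|P_je\|+o(1)$. This proves both limits. The matrix $C$ is nonsingular because it is the correlation matrix of Brownian motion at distinct positive times.

For the eigenvalues, regard $C$ as the Gram matrix of unit vectors $c_1,\dots,c_p$. For $i\le j$,
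$$\mathbb E\|c_i-c_j\|^2\le2\,\mathbb E(1-T_i/T_j)=2(j-i)/j .$$
Given an integer $b\ge1$, let $j_a=\lceil pa^2/b^2\rceil$ for $a=0,\dots,b$. Replace $c_i$ by $c_{j_a}$ for $j_{a-1}<i\le j_a$. The resulting matrix has rank at most $b$.

A group of $N\ge2$ indices has $N-1\le2ap/b^2$. It contributes at most $N(N-1)/j_a\le8p/b^2$ to the expected squared Frobenius error. Hence the eigenvalues of $C$ after the $b$-th have expected sum at most $8p/b$, and the $2b$-th has mean at most $8p/b^2$. Take $b=\lfloor i/2\rfloor\ge i/3$ for $i\ge2$, and use the trace for $i=1$. □

So $Y$ does span the numerical nullspace in the limit. But when the small singular values are clustered, as they are here, only $O(\sqrt p)$ of its $p$ limiting singular values exceed a fixed positive level, on average. The experiments in [4], which found nearly full blocks, used geometrically spaced small singular values and pivoted among the rejected columns.

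## 6 Square Gaussian Matrices

The exponent $\theta/2$ tends to $1/2$ as $\beta\to1$. For square matrices, an error of almost this order occurs without any planted singular value. Recall that an $n\times n$ matrix with independent $N(0,1)$ entries has $\sigma_n\asymp n^{-1/2}$ [12].

**Theorem 6** *For such a matrix, $\delta_n\sqrt{\log n}\Rightarrow|N(0,1)|$, and hence $\delta_n/\sigma_n\asymp\sqrt{n/\log n}$. Any other rule that chooses the pair $(s,c)$ at step $k$ from the first $k$ columns gives an estimate that is stochastically at least as large.*

**Proof.** Put $j=n-k+1$. As in Lemma 1, the variables $\alpha_k=g_k\sim N(0,1)$ and $\gamma_k^2\sim\chi_j^2$ are independent, whatever rule is used. The smaller eigenvalue of (3) increases with $u_{k-1}$, so the last assertion follows by induction.

Let $J=\lceil\log^6n\rceil$. We first treat $j\ge J$, stopping if $jq_k>3\log n$. We may assume that $|g_k|\le\log n$ and $|\gamma_k^2-j|\le\sqrt j\log n$. By (6), $\Delta_k=O(J^{-1/2}\log^{3/2}n)$. Sum (7) with $b_k=j$. There are three contributions.

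1. The martingale $\sum(g_k^2-1)q_{k-1}$ has variance $O(J^{-1}\log^2n)$.
2. Since $j=O(q_k^{-1}\log n)$, the sum of the terms $(j-\gamma_k^2)(q_k-q_{k-1})$ is at most $O(\log^{3/2}n)\sum(q_k-q_{k-1})/\sqrt{q_k}=O(J^{-1/2}\log^2n)$ in modulus.
3. The remaining terms sum to $O(\sum\Delta_k^2)=O(J^{-1/2}\log^{5/2}n)$.

All three are $o(1)$. As $\Psi_1=1+\log n+o(1)$, we obtain
$$jq_k-\log(jq_k)=1+\log(n/j)+o(1).$$
So stopping does not occur. Write $U_j$ for $u_k$. Since $jq_k\ge1-o(1)$, we conclude that $U_J=(1+o(1))J/\log n$.

For $j<J$, the trace and determinant of (3) give
$$\frac{U_{j+1}}{U_j}=\frac1{W_j}\Big(1+\frac{U_{j+1}-U_j}{\gamma_k^2+g_k^2}\Big),\qquad W_j=\frac{\gamma_k^2}{\gamma_k^2+g_k^2}\sim\mathrm{Beta}\big(\tfrac j2,\tfrac12\big).$$
The product $W_j\cdots W_{J-1}$ has the law $\mathrm{Beta}(j/2,(J-j)/2)$. Hence $\mathbb E[U_j\mid U_J]\le jU_J/J$. Summation by parts shows that $\sum_{j<J}(U_{j+1}-U_j)/j$ has conditional mean $O(U_JJ^{-1}\log J)=o(1)$. Also $\max_jj/(\gamma_k^2+g_k^2)$ is bounded in probability.

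The product of the factors in parentheses therefore tends to one, and $U_1=(1+o(1))U_JW_1\cdots W_{J-1}$. Finally, $JW_1\cdots W_{J-1}\Rightarrow\chi_1^2$. □

## 7 Conclusions

On the Gaussian matrices (1), factored without pivoting, ICE needs a gap of order $n^{\theta/2}$ before it reacts to a rank deficiency. No wider gap reduces its error below that order. One backsolve finds the nullspace once the gap is much larger than $n^{\theta/(2+2\theta)}$, and it finds the singular value once the gap is much larger than $n^{\theta/2}$. For gaps much larger than $\sqrt n$, the nullvectors of the block algorithm span the nullspace, but they are correlated like samples of a Brownian path.

Our results are asymptotic, for fixed $p$ and $\beta$, and the reduction in Lemma 1 uses the Gaussian model and the absence of pivoting. We have not determined the exponents for other distributions of the large singular values, or whether column pivoting changes them.
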